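# The self-avoiding-walk tree is exact on bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating Weitz's self-avoiding-walk tree gives an upper and a lower bound on the probability that a vertex belongs to a random independent set. We ask what these two bounds converge to. On a bipartite graph of bounded degree, for every activity and every ordering of the neighbors, they converge to the largest and smallest marginals among the Gibbs measures of the graph itself. On a hereditary class of bounded-degree bipartite graphs, they meet at a uniform exponential rate if and only if the total influence is bounded. For the finite subgraphs of $\mathbb Z^d$, this happens exactly when the lattice has strong spatial mixing with exponential decay.

Exactness also makes the tree a tool for proving phase coexistence. Let $G$ be an infinite regular bipartite graph with spectral radius $\rho$ and girth $g$, and let $\lambda_c$ be the threshold of the regular tree of the same degree. We show that uniqueness on $G$ first fails at $(1+O(\sqrt\rho))\lambda_c$ when $\rho$ is small, and at $(1+e^{-\Omega(g)})\lambda_c$ when $\rho$ is bounded away from 1 and $g$ is large.

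For the ferromagnetic Ising model the tree is exact on every bounded-degree graph. For independent sets of a graph with triangles, exactness can fail under every ordering.

## 1 Introduction

In the hard-core model with activity $\lambda$, an independent set $I$ of a graph $G$ has weight $\lambda^{|I|}$. Weitz [21] showed that the marginal at a vertex equals the marginal at the root of a tree of self-avoiding walks. Some leaves of this tree are fixed according to an arbitrary ordering of the neighbors of each vertex. (An equivalent tree appears in the work of Scott and Sokal [16].) Cutting the tree at depth $\ell$ traps the marginal between two computable bounds. If the maximum degree is $b+1$ and $\lambda<\lambda_c(b)=b^b/(b-1)^{b+1}$, the bounds meet exponentially fast. This gives uniqueness of the Gibbs measure and a deterministic approximation scheme (FPTAS) for the partition function.

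Beyond $\lambda_c(b)$, the tree has served as a source of sufficient conditions. Analyses of its structure prove strong spatial mixing on $\mathbb Z^2$ for $\lambda<2.388$ [15], $\lambda<2.48$ [20] and $\lambda<2.538$ [17], while the critical activity is believed to be near $3.796$. There is also evidence that the tree loses information. Weitz pointed out that his algorithmic theorem assumes mixing on a tree, which may be stronger than mixing on $G$. Vera, Vigoda and Yang [20] proved that the tree of $\mathbb Z^2$ fails strong spatial mixing for $\lambda>3.4$ under every ordering. Peters, Regts and Reppekus [14] call uniform exponential convergence of the two bounds *very strong spatial mixing*. They prove that it implies zero-freeness and spectral independence, and they observe, using claw-free graphs of Bencs [3], that it does not follow from strong spatial mixing.

We ask what the two bounds converge to, whether or not they meet, and whether the answer depends on the ordering. On a bipartite graph the limits turn out to be the marginals of the two extreme Gibbs measures of $G$. Thus the tree has the same uniqueness regime as the graph, and the same order parameter outside that regime. The proof is short, but we have not found the statement in the literature. We develop it in two directions.

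The first concerns the speed of convergence. For hereditary classes of bipartite graphs of bounded degree, we prove that very strong spatial mixing is equivalent to bounded total influence, and so does not depend on the ordering. In particular, Weitz's algorithm is an FPTAS on the finite induced subgraphs of $\mathbb Z^2$ at every activity where the lattice has exponential strong spatial mixing. The result of [20] therefore limits a method of analysis and does not limit the algorithm. We obtain no new numerical bound for $\mathbb Z^2$. Also, the existence of *some* FPTAS under bounded influence follows in this setting from the linear programming method of Chen, Feng, Guo, Zhang and Zou [7]. Our contribution is to identify exactly when the original recursion converges exponentially.

The second direction reverses the usual use of the tree. If the bounds stay apart on a bipartite graph, then the graph has several Gibbs measures. We use this to show that Weitz's uniqueness bound is nearly attained by every infinite regular bipartite graph that has small spectral radius, or has spectral radius bounded away from 1 and large girth. No symmetry is assumed. The closest earlier results we know concern finite graphs. Sly and Sun [19] identify the two phases above $\lambda_c(b)$ on sequences of bipartite graphs converging locally to the tree. Hadas and Peled [11] prove long-range order on regular bipartite graphs above an activity determined by expansion parameters. Our theorem applies to a single infinite graph, which may have short cycles through every vertex. Its large-girth case is a hard-core counterpart of the locality theorem of Benjamini, Nachmias and Peres [4] for percolation.

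Finally, we examine the role of bipartiteness. For the ferromagnetic Ising model it is not needed. For example, the self-avoiding-walk tree of $\mathbb Z^2$, with its fixed leaves, has exactly Onsager's critical temperature. For independent sets, triangles can destroy exactness.

## 2 Preliminaries and statement of results

All graphs are simple and have bounded degree. For a finite graph $H$ and activity $\lambda>0$, let $p_{H,v}$ be the probability that $v$ is occupied, and let $R_{H,v}=p_{H,v}/(1-p_{H,v})$. List the neighbors of $v$ as $u_1,\dots,u_d$ in any order, and put $H_i=H\setminus\{v,u_1,\dots,u_{i-1}\}$. Weitz's recursion [21] is

$$R_{H,v}=\lambda\prod_{i=1}^d\frac1{1+R_{H_i,u_i}}.\tag{1}$$

Unfolding (1) from a vertex $v$ of a finite or infinite graph $G$ gives a tree $T(G,v)$. Each node is a self-avoiding path $\omega$ from $v$. It has a length $|\omega|$, a last vertex $v_\omega$, and an associated induced subgraph $H_\omega$. This is the tree of [21] after erasing its fixed leaves and the subtrees rooted at parents of occupied leaves.

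An *ordering rule* specifies the order of the neighbors for each pair $(H,v)$. The fixed enumerations of [21] are a special case. Note that (1) remains valid when the order is chosen separately at every node.

**Definition 2.1** For a node $\omega$, set $R_0^+(\omega)=\lambda$, $R_0^-(\omega)=0$ and

$$R^{\pm}_{\ell+1}(\omega)=\lambda\prod_{\omega'\text{ a child of }\omega}\frac1{1+R^{\mp}_{\ell}(\omega')}.$$

The values at the root are denoted $R_\ell^\pm(G,v)$, or simply $R_\ell^\pm$.

Up to a shift of at most one level, these are the bounds computed by Weitz's algorithm. Let $B_r$ be the subgraph induced on the ball of radius $r$ around $v$. Since (1) is decreasing in each input, the intervals $[R^-_\ell,R^+_\ell]$ are nested, and

$$R_\ell^-(G,v)\le R_{H,v}\le R_\ell^+(G,v)\tag{2}$$

for every finite graph $H$ that has the same ball $B_\ell$ as $G$.

**Theorem 2.2** *Let $G$ be bipartite. For every $\lambda$, every vertex $v$ and every ordering rule, if $\ell\ge|B_r|$ then*

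$$R^+_\ell\le R_{B_r,v}\quad(r\text{ even}),\qquad R^-_\ell\ge R_{B_r,v}\quad(r\text{ odd}).\tag{3}$$

*Consequently, $\lim R^+_\ell$ and $\lim R^-_\ell$ are the maximum and minimum of $\mu(v\in I)/\mu(v\notin I)$ over the Gibbs measures $\mu$ on $G$.*

To describe the rate of convergence we need two quantities.

**Definition 2.3** Let $\mathcal G$ be a hereditary class of finite graphs, i.e., one closed under taking induced subgraphs. For $H\in\mathcal G$ put

$$\Psi_H(v,u)=\Pr(u\in I\mid v\in I)-\Pr(u\in I\mid v\notin I),$$

so that $\Psi_H(v,v)=1$. The *total influence* of $\mathcal G$, and its *gap* at depth $\ell\ge1$ under a given ordering rule, are

$$\chi=\sup_{H,v}\sum_u|\Psi_H(v,u)|,\qquad d_\ell=\sup_{H,v}\ \ln\frac{R^+_\ell(H,v)}{R^-_\ell(H,v)}.$$

**Theorem 2.4** *Let $\mathcal G$ be a hereditary class of finite bipartite graphs of maximum degree at most $\Delta$, where $\Delta\ge3$. For every $\lambda$ the following are equivalent:*

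*(a) $\chi<\infty$;*

*(b) $\sum_\ell d_\ell<\infty$ for some ordering rule;*

*(c) $d_\ell$ decays exponentially for every ordering rule.*

*When they hold, $d_\ell\le C(1-1/\chi)^\ell$, where $C$ depends only on $\Delta,\lambda,\chi$.*

We say that an infinite graph has *exponential strong spatial mixing* if there are $C,\alpha>0$ such that $|p_{H,v}-p_{H',v}|\le Ce^{-\alpha\ell}$ whenever the finite induced subgraphs $H,H'\ni v$ coincide within distance $\ell$ of $v$. This agrees with the definition in [21], because fixing a vertex amounts to deleting it or its closed neighborhood.

**Corollary 2.5** *(i) Under the conditions of Theorem 2.4, if $\chi<\infty$ then Weitz's algorithm, with any ordering, approximates the partition function of an $n$-vertex graph in $\mathcal G$ within a factor $1+\epsilon$ using $O\big(n(n/\epsilon)^{\chi\ln(\Delta-1)}\big)$ arithmetic operations.*

*(ii) Let $G$ be an infinite bipartite graph with $\sup_v|B_r(v)|=e^{o(r)}$, and let $\mathcal G$ consist of its finite induced subgraphs. Then (a)–(c) hold if and only if $G$ has exponential strong spatial mixing.*

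**Remark:** There is no conflict with [20]. Strong spatial mixing on $T(G,v)$ allows arbitrary nodes to be fixed, so different copies of one vertex may be treated differently. The algorithm only encounters trees of induced subgraphs of $G$.

For an infinite $(b+1)$-regular graph with adjacency operator $A$, the *spectral radius* is $\rho=\|A\|_{\ell^2\to\ell^2}/(b+1)$. The graph is nonamenable exactly when $\rho<1$.

**Theorem 2.6** *Let $G$ be an infinite $(b+1)$-regular bipartite graph, $b\ge2$, with spectral radius $\rho$ and girth at least $g$. If $w>1$ and*

$$\sum_{s\ge g}s\,(w\rho)^{s-2}\le10^{-8}\,\frac{(w-1)^4}{w^9},\tag{4}$$

*then $G$ has more than one Gibbs measure at activity $w\lambda_c(b)$.*

Let $\lambda_u(G)$ be the infimum of the activities at which uniqueness fails. Weitz's theorem gives $\lambda_u(G)\ge\lambda_c(b)$.

**Corollary 2.7** *Let $G$ be as in Theorem 2.6.*

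*(i) There is an absolute constant $C$ such that $\lambda_u(G)\le(1+C\sqrt\rho)\lambda_c(b)$ whenever $C\sqrt\rho\le1$.*

*(ii) For every $\rho_0\in(0,1)$ there are $c,g_0>0$ such that $\lambda_u(G)\le(1+e^{-cg})\lambda_c(b)$ whenever $\rho\le\rho_0$ and $g\ge g_0$.*

For example, the Cartesian product of two $k$-regular trees has $\rho=2\sqrt{k-1}/k$. By part (i), its threshold is $(e+o(1))/(2k)$.

Next consider the Ising model with weights $\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v+\sum_uh_u\sigma_u)$, where $\beta\ge0$ and the fields $h_u$ are arbitrary real numbers. In terms of $x_v=\operatorname{artanh}\langle\sigma_v\rangle$, Weitz's recursion reads

$$x_v=h_v+\sum_{i=1}^d\operatorname{artanh}(\tanh\beta\,\tanh x_i).\tag{5}$$

Here $x_i$ is the value at $u_i$ in $G\setminus v$, after adding $\beta$ to the field at $u_j$ for $j<i$ and subtracting $\beta$ from it for $j>i$. Let $x^\pm_\ell$ be the result of unfolding (5) to depth $\ell$ and inserting $\pm\infty$ there.

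**Theorem 2.8** *Consider the ferromagnetic Ising model on any graph $G$ of maximum degree $\Delta$, with any fields and any ordering.*

*(i) $\tanh x^+_\ell$ and $\tanh x^-_\ell$ converge to the magnetizations at $v$ in the plus and minus Gibbs measures of $G$.*

*(ii) If $G$ is finite, and $\chi_0=\max_v\sum_u\langle\sigma_v\sigma_u\rangle$ is computed in zero field, then for $\ell\ge1$,*

$$x^+_\ell-x^-_\ell\le4\beta\Delta\chi_0\,(1-1/\chi_0)^{\ell-1}.$$

**Remark:** On subgraphs of $\mathbb Z^d$, the quantity $\chi_0$ is bounded for every $\beta<\beta_c(\mathbb Z^d)$ [1]. So part (ii) covers the whole high-temperature phase of the lattice. Comparison with the regular tree, as in [13], covers $(\Delta-1)\tanh\beta<1$.

**Proposition 2.9** *(i) On the line graph of the infinite $3$-regular tree, $\lim R^+_\ell>\lim R^-_\ell$ for every $\lambda>3$ and every ordering rule.*

*(ii) There is a graph, with activities taking two values, on which the bounds meet under one ordering and stay apart under another.*

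The model in (i) is the monomer-dimer model. At every activity it has exponential strong spatial mixing [2] and bounded total influence [9]. Thus both Theorem 2.2 and Theorem 2.4 fail without bipartiteness.

## 3 Pruning at one parity: proof of Theorem 2.2

Each of $R^+_\ell$ and $R^-_\ell$ is obtained by evaluating (1) on $T(G,v)$ with nonnegative inputs at depth $\ell$. In such an evaluation, the root value increases with the values at even depth and decreases with the values at odd depth.

Call a node *interior* if its path stays in $B_r$. Call it an *exit* if its path leaves $B_r$ for the first time at its last step. The interior nodes, with their inherited orders, form a tree $T(B_r,v)$. Hence evaluating (1) with the value $0$ at every exit gives exactly $R_{B_r,v}$.

Every interior node has depth less than $|B_r|\le\ell$. So $R^\pm_\ell$ are also obtained by evaluating (1) at all interior nodes, with some nonnegative values at the exits.

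The last vertex of an exit is at distance $r+1$ from $v$. Since $G$ is bipartite, the depth of every exit has the parity of $r+1$, however long its path is. Lowering all exit values to $0$ therefore raises the root value if $r$ is even, and lowers it if $r$ is odd. This proves (3). Together with (2), it gives

$$\lim_\ell R^+_\ell=\lim_{r\text{ even}}R_{B_r,v},\qquad\lim_\ell R^-_\ell=\lim_{r\text{ odd}}R_{B_r,v}.$$

We may assume that $G$ is connected. Subsequential limits of the hard-core measures on $B_r$ are then Gibbs measures on $G$, so both values are attained.

Conversely, condition any Gibbs measure on the configuration outside $B_{\ell+1}$. The result is the hard-core measure of a finite induced subgraph containing $B_\ell$. By (2) and averaging, the ratio at $v$ under the Gibbs measure lies in $[R^-_\ell,R^+_\ell]$ for every $\ell$. $\square$

## 4 The rate of convergence: proof of Theorem 2.4

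We first show that $\chi$ controls the recursion linearized at its true values. Theorem 2.2 then brings the two bounds close enough to those values for the linearization to apply.

**Linearization.** Fix $H\in\mathcal G$ and $v$. For a node $\omega$ write $p_\omega=p_{H_\omega,v_\omega}$. Let $\pi(\omega)$ be the product of $p_{\omega'}$ over the nodes $\omega'$ leading from the root to $\omega$, excluding the root and including $\omega$.

If each vertex is given its own activity, then $\Psi_H(v,u)=\partial\ln R_{H,v}/\partial\ln\lambda_u$. Differentiating (1) gives the path expansion of Chen, Liu and Vigoda [8]:

$$\Psi_H(v,u)=\sum_{\omega:\,v_\omega=u}(-1)^{|\omega|}\pi(\omega).$$

As $H$ is bipartite, all terms have the same sign. Writing $W_\ell=\sum_{|\omega|=\ell}\pi(\omega)$, we obtain

$$\sum_u|\Psi_H(v,u)|=\sum_{\ell\ge0}W_\ell.\tag{6}$$

Suppose that $\chi<\infty$, and put $S_\ell=\sum_{k\ge\ell}W_k$. Applying (6) to the subtree below each node of depth $\ell$ gives $S_\ell\le\chi W_\ell$. Hence $S_{\ell+1}=S_\ell-W_\ell\le(1-1/\chi)S_\ell$, and

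$$\max\Big\{W_\ell,\ \sum_{u:\,\mathrm{dist}(v,u)\ge\ell}|\Psi_H(v,u)|\Big\}\le S_\ell\le\chi(1-1/\chi)^\ell.\tag{7}$$

**Lemma 4.1** *If $\chi<\infty$, then $d_\ell\to0$ at a rate depending only on $\Delta,\lambda,\chi$.*

**Proof:** Fix $H$, $v$ and an even $r\ge2$. Let $X$ be the set of vertices at distance $r+1$ from $v$. For $Y\subseteq X$, let $H_Y$ be the subgraph induced on $B_r\cup Y$, and put $Q(Y)=\ln R_{H_Y,v}$. For $u\in X$ we bound

$$\partial_uQ(Y)=Q(Y\cup\{u\})-Q(Y\setminus\{u\}).$$

Let $P_1$ and $P_0$ be the measures on $H_Y$ conditioned on $v$ being occupied and unoccupied.

If $u\in Y$, then $\partial_uQ(Y)=\ln P_0(u\notin I)-\ln P_1(u\notin I)$. Both probabilities are at least $1/(1+\lambda)$, so

$$|\partial_uQ(Y)|\le(1+\lambda)\,|\Psi_{H_Y}(v,u)|.$$

If $u\notin Y$, let $E$ be the event that no neighbor of $u$ is occupied. Then $\partial_uQ(Y)=\ln(1+\lambda P_1(E))-\ln(1+\lambda P_0(E))$. The hard-core model on a bipartite graph is monotone once the order is reversed on one side [6]. So $P_1$ and $P_0$ have a coupling in which each vertex $y$ disagrees with probability exactly $|\Psi_{H_Y}(v,y)|$. It follows that

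$$|\partial_uQ(Y)|\le\lambda\sum_{y\in H_Y,\ y\sim u}|\Psi_{H_Y}(v,y)|.$$

Now sum over $u\in X$. Only vertices at distance at least $r$ from $v$ appear, each at most $\Delta$ times. By (7), for every $Y$,

$$\sum_{u\in X}|\partial_uQ(Y)|\le(1+\lambda)\Delta\chi(1-1/\chi)^r.\tag{8}$$

Let $Y$ contain each vertex of $X$ independently with probability $q$. Then $\frac{d}{dq}\mathbb E\,Q(Y)=\mathbb E\sum_u\partial_uQ(Y)$. Integrating over $q\in[0,1]$ bounds $|\ln R_{B_{r+1},v}-\ln R_{B_r,v}|$ by the right side of (8).

By (3), the same bound holds for $\ln(R^+_\ell/R^-_\ell)$ once $\ell\ge\Delta^{r+2}\ge|B_{r+1}|$. $\square$

**Comparison with the linearization.** Put $D_\ell(\omega)=\ln(R^+_\ell(\omega)/R^-_\ell(\omega))$. By the mean value theorem for $x\mapsto\ln(1+e^x)$,

$$D_{\ell+1}(\omega)=\sum_{\omega'\text{ a child of }\omega}\tilde p_{\omega'}\,D_\ell(\omega'),$$

where $\tilde p_{\omega'}=R/(1+R)$ for some $R\in[R^-_\ell(\omega'),R^+_\ell(\omega')]$. This interval also contains the true ratio at $\omega'$, so $|\ln(\tilde p_{\omega'}/p_{\omega'})|\le d_\ell$. Iterating, for $k\ge1$ and $\theta=d_k+\dots+d_{k+m-1}$ we get

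$$e^{-\theta}\sum_{|\omega|=m}\pi(\omega)D_k(\omega)\ \le\ D_{k+m}(\mathrm{root})\ \le\ e^{\theta}\sum_{|\omega|=m}\pi(\omega)D_k(\omega).\tag{9}$$

Assume (a). By Lemma 4.1 we can choose $k$ with $e^{d_k}(1-1/\chi)\le1-1/(2\chi)$. Since $d_\ell$ is nonincreasing, (7) and (9) give

$$d_{k+m}\le d_k\,\chi\,\big(1-1/(2\chi)\big)^m.$$

This proves (c), and (c) clearly implies (b).

Assume (b), and apply (9) with $k=1$. The quantity $D_1(\omega)$ equals $\ln(1+\lambda)$ times the number of children of $\omega$. Each child satisfies $\lambda/(\lambda+(1+\lambda)^\Delta)\le p_{\omega'}\le1$. Hence, for all $\ell\ge1$,

$$C^{-1}W_\ell\le D_\ell(\mathrm{root})\le CW_\ell,$$

where $C$ depends only on $\Delta$, $\lambda$ and $\sum_jd_j$.

The left inequality and (6) give $\chi\le1+C\sum_\ell d_\ell$, which is (a). The right inequality and (7) give the stated rate, because the proof of (c) bounded $\sum_jd_j$ in terms of $\Delta,\lambda,\chi$. $\square$

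## 5 Coexistence on expanding graphs: proof of Theorem 2.6

By Theorem 2.2, it suffices to show that the two bounds stay apart. On the regular tree they do so because the fixed point of the recursion is repelling. We show that this repulsion outweighs the damage done by cycles. Throughout, set

$$\lambda=w\lambda_c(b),\qquad z=w/b,\qquad\gamma=1-1/w,$$

and let $\Sigma$ denote the left side of (4).

We use the coordinate $\phi(R)=\operatorname{arsinh}\sqrt R$ of Li, Lu and Yin [12]. We measure errors in the Euclidean norm, as Sinclair, Srivastava and Yin [18] do. At a node with $b$ children, (1) becomes

$$F(x_1,\dots,x_b)=\operatorname{arsinh}\frac{\sqrt\lambda}{\prod_i\cosh x_i},\qquad x_i\ge0.$$

Let $f(x)=F(x,\dots,x)$, and let $x^*$ be the fixed point of $f$. Note that $x^*\le\sqrt\lambda$.

**Lemma 5.1** *The function $F$ is $\sqrt z$-Lipschitz in the Euclidean norm. Moreover, put $t=\gamma\sqrt\lambda/(96w^{3/2})$ and $\kappa=\gamma t/12$. Then $t\le x^*$ and*

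$$f(x^*-t)\ge x^*+t+\kappa,\qquad f(x^*+t)\le x^*-t-\kappa.\tag{10}$$

**Proof:** We have $\partial_iF=-\tanh F\,\tanh x_i$. Let $p$ be the average of the numbers $\tanh^2x_i$. By the inequality of arithmetic and geometric means, $\sinh^2F\le\lambda(1-p)^b$. Therefore

$$\|\nabla F\|^2\le bp\,\frac{\lambda(1-p)^b}{1+\lambda(1-p)^b}\le wb\cdot\frac{p\,\lambda_c(1-p)^b}{1+\lambda_c(1-p)^b}.$$

The logarithmic derivative of the last fraction is

$$\frac1p-\frac{b}{(1-p)\big(1+\lambda_c(1-p)^b\big)}.$$

This is decreasing in $p$ and vanishes at $p=1/b$, where the fraction equals $1/b^2$. Hence $\|\nabla F\|^2\le z$. In particular, $|f'|\le\sqrt{bz}=\sqrt w$.

Put $p^*=\tanh^2x^*$. Then $|f'(x^*)|=bp^*$ and $\lambda=p^*/(1-p^*)^{b+1}$. The function $p/(1-p)^{b+1}$ equals $\lambda_c$ at $p=1/b$. The derivative of its logarithm with respect to $\ln p$ is $1+(b+1)p/(1-p)$, which is at most $6$ for $p\le5/(4b)$. Consequently

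$$|f'(x^*)|\ge\min\{5/4,\ w^{1/6}\}\ge1+\gamma/6.$$

Since $b\lambda_c=(b/(b-1))^{b+1}\le8$, we also have $x^*\ge\sqrt{p^*}\ge b^{-1/2}\ge\sqrt{\lambda/(8w)}\ge t$.

Finally,

$$f''=-b\,f'\operatorname{sech}^2f\,\tanh x-b\tanh f\,\operatorname{sech}^2x.$$

The two terms have opposite signs. On $[0,2x^*]$ this gives

$$|f''|\le2b\sqrt{w\lambda}\le16w^{3/2}/\sqrt\lambda=\gamma/(6t).$$

Taylor's formula now yields (10). $\square$

Next we count cycles. Let $c_s(u)$ be the number of oriented cycles of length $s$ through $u$, and put

$$\eta=\sup_u\sum_sc_s(u)\,z^{s-1}.$$

**Lemma 5.2** $\eta\le3w\Sigma$.

**Proof:** Closed walks of the regular tree project injectively to closed walks of $G$, so $2\sqrt b\le\|A\|\le b+1$. Write $\|A\|=a+b/a$ with $\sqrt b\le a\le b$. Since $b/a\ge a/b$, we have $\rho(b+1)\ge a(1+1/b)$, that is, $a\le\rho b$.

Let $A_k$ be the operator counting non-backtracking walks of length $k$. The standard three-term recurrence for these operators gives

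$$\sum_kA_ky^k=(1-y^2)(1-yA+by^2)^{-1}.$$

Every point of the spectrum of $A$ has the form $a_1+a_2$, where $a_1a_2=b$ and $|a_1|,|a_2|\le a$. At that point, the coefficient of $y^k$ in $(1-yA+by^2)^{-1}$ is $\sum_{j=0}^ka_1^ja_2^{k-j}$. Hence $\|A_k\|\le2(k+1)(\rho b)^k$.

Removing $u$ from a cycle of length $s$ leaves a non-backtracking walk of length $s-2$ between two neighbors of $u$. So

$$c_s(u)\le(b+1)\|A_{s-2}\|\le2(b+1)(s-1)(\rho b)^{s-2}.$$

Multiply by $z^{s-1}$, sum over $s\ge g$, and use $2(b+1)z\le3w$. $\square$

Put $K=2\sqrt\lambda$. Hypothesis (4) says that $\Sigma\le10^{-8}\gamma^4w^{-5}$, while $\kappa^2=\gamma^4\lambda/(1152^2w^3)$. Lemma 5.2 therefore gives

$$K\sqrt{w\eta}\le\kappa.\tag{11}$$

**A potential on paths.** Call a path $(v_0,\dots,v_k)$ from $v_0=v$ *chordless* if it is an induced path of $G$. Call it *closing* if $(v_0,\dots,v_{k-1})$ is chordless and $v_k$ is a new vertex adjacent to some $v_j$ with $j\le k-2$. The smallest such $j$ is its *index*.

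Every non-backtracking one-step extension of a chordless path is chordless or closing. Every chordless path is a node of $T(G,v)$ under any ordering, because (1) deletes only earlier vertices of the path and their neighbors. If a closing path is not a node, we give it the values $R^\pm_\ell=0$, which does not change the recursion. With this convention, every chordless path of positive length has exactly $b$ children.

Define $\Phi(\omega)=1$ for closing $\omega$. For chordless $\omega$ define

$$\Phi(\omega)=\sum_{\tilde\omega}z^{|\tilde\omega|-|\omega|},$$

where the sum is over the closing paths $\tilde\omega$ that extend $\omega$ and have index at most $|\omega|$. Thus $\Phi(\omega)$ measures how easily a continuation of $\omega$ can return next to $\omega$. At the root, $\Phi\le\eta$.

If $\omega$ is chordless and has $d$ children $\omega'$, then

$$z\sum_{\omega'}\Phi(\omega')\le\Phi(\omega)+dz\eta.\tag{12}$$

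Indeed, the closing paths of index at most $|\omega|$ contribute exactly $\Phi(\omega)$ to the left side. Those of index $|\omega|+1$ that extend a child $\omega'$ determine distinct oriented cycles through $v_{\omega'}$, so they contribute at most $z\eta$ for that child. In particular, $\Phi$ is finite everywhere.

**Lemma 5.3** *For every $\ell\ge0$ and every chordless or closing path $\omega$ of positive length,*

$$\phi(R^+_\ell(\omega))\ge x^*+t-K\sqrt{\Phi(\omega)},\qquad\phi(R^-_\ell(\omega))\le x^*-t+K\sqrt{\Phi(\omega)}.$$

**Proof:** For closing paths both inequalities are trivial, since $0\le\phi(R^\pm_\ell)\le\sqrt\lambda$ and $t\le x^*\le\sqrt\lambda$.

For chordless paths we use induction on $\ell$. The case $\ell=0$ holds because $\phi(\lambda)=f(0)\ge f(x^*-t)\ge x^*+t$ and $\phi(0)=0\le x^*-t$.

For the inductive step, let $\omega_1,\dots,\omega_b$ be the children of $\omega$. Since $F$ is decreasing in each argument,

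$$\begin{aligned}\phi(R^+_{\ell+1}(\omega))&\ge F\Big(\big(x^*-t+K\sqrt{\Phi(\omega_i)}\big)_{i\le b}\Big)\\&\ge f(x^*-t)-K\Big(z\sum_i\Phi(\omega_i)\Big)^{1/2}\\&\ge x^*+t+\kappa-K\sqrt{\Phi(\omega)}-K\sqrt{w\eta}.\end{aligned}$$

The second line is the Lipschitz bound, and the third uses (10) and (12). By (11), this is the first inequality.

For the second, apply $F$ to the arguments $\max\{0,\ x^*+t-K\sqrt{\Phi(\omega_i)}\}$. Each is within $K\sqrt{\Phi(\omega_i)}$ of $x^*+t$. The same steps give

$$\phi(R^-_{\ell+1}(\omega))\le x^*-t-\kappa+K\sqrt{\Phi(\omega)}+K\sqrt{w\eta},$$

and (11) applies again. $\square$

The root has $b+1$ children and $(b+1)z\ge1$. So (12) provides a child $\omega$ with $\Phi(\omega)\le2\eta$. By (11), $K\sqrt{2\eta}\le\sqrt2\,\kappa\le t/2$. Lemma 5.3 then gives $\phi(R^+_\ell(\omega))-\phi(R^-_\ell(\omega))\ge t$ for all $\ell$. Hence

$$\frac{R^+_{\ell+1}}{R^-_{\ell+1}}\ge\frac{1+R^+_\ell(\omega)}{1+R^-_\ell(\omega)}\ge\cosh^2t>1.$$

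Also $R^-_{\ell+1}\ge\lambda(1+\lambda)^{-b-1}$, so the two limits differ. Theorem 2.2 now supplies two distinct Gibbs measures. $\square$

**Proof of Corollary 2.7:** For (i), take $C=1200$, $g=4$ and $w=1+C\sqrt\rho\le2$. The left side of (4) is at most $\sum_{s\ge4}s(2\rho)^{s-2}\le40\rho^2$. The right side is at least $10^{-8}C^4\rho^2/2^9>40\rho^2$.

For (ii), take $w=1+e^{-cg}$ with $0<8c<\ln(1/\rho_0)$. For large $g$ we have $w\rho\le\sqrt{\rho_0}$, so the left side of (4) is $O(g\rho_0^{g/2})$. The right side is of order $e^{-4cg}$, which is eventually larger. $\square$

## 6 Ferromagnets and odd cycles: proofs of Theorem 2.8 and Proposition 2.9

**Proof of Theorem 2.8:** The right side of (5) is increasing in every input, so parity plays no role. Let $y_r$ be the value at $v$ when all spins outside $B_r$ are fixed to $+$. It is obtained by evaluating (5) at the interior nodes with $+\infty$ at all exits. As in Section 3,

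$$x^+_{|B_r|}\le y_r\le x^+_r.$$

Letting $r\to\infty$ proves (i) for the plus measure. The minus measure is symmetric.

For (ii) we compare the truncated recursion with a family of exact solutions, in the spirit of the sliding method for elliptic equations [5]. We use the inequality of Ding, Song and Sun [10, Theorem 1.1] in the following special case. In a finite ferromagnet with arbitrary fields,

$$\langle\sigma_u\mid\sigma_v=+\rangle-\langle\sigma_u\mid\sigma_v=-\rangle\le2\langle\sigma_u\sigma_v\rangle_{\text{zero field}}.$$

Let $x_\omega(s)$ be the exact value at the node $\omega$ when $s$ is added to every field. Then

$$x_\omega'(s)=\frac12\sum_u\big(\langle\sigma_u\mid\sigma_{v_\omega}=+\rangle-\langle\sigma_u\mid\sigma_{v_\omega}=-\rangle\big)\le\chi_0.$$

Here we also used Griffiths' inequality, by which deleting vertices does not increase zero-field correlations.

Put $s_\ell=2\beta\Delta(1-1/\chi_0)^{\ell-1}$. We claim that $x^+_\ell(\omega)\le x_\omega(s_\ell)$ at every node. For $\ell=1$ this holds because each summand in (5) lies in $[-\beta,\beta]$.

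Suppose the claim holds for $\ell$ at the children of $\omega$. The recursion for $x_\omega(s_\ell)$ contains an extra field $s_\ell$ at $v_\omega$, which the truncated recursion does not. Therefore

$$x^+_{\ell+1}(\omega)\le x_\omega(s_\ell)-s_\ell\le x_\omega(s_\ell-s_\ell/\chi_0)=x_\omega(s_{\ell+1}).$$

This proves the claim. At the root it gives $x^+_\ell\le x_v+\chi_0s_\ell$. Symmetrically, $x^-_\ell\ge x_v-\chi_0s_\ell$. $\square$

**Proof of Proposition 2.9:** Both parts use the following observation. Assign to each node an interval inside its initial interval. Suppose that one step of Definition 2.1, applied to the intervals of the children of a node, always produces an interval containing that of the node. Then, by induction on $\ell$, the assigned intervals are contained in $[R^-_\ell(\omega),R^+_\ell(\omega)]$ for all $\ell$.

(i) The graph is a tree of triangles, with two triangles at each vertex. Every node other than the root has one of two types. At a node of type I, the remaining neighbors of $v_\omega$ are the two other vertices of an untouched triangle. At a node of type II, there is in addition one remaining neighbor in the triangle just entered.

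Under any ordering, a node of type I has one child of each type. A node of type II has two children of type I and one of type II.

For $\lambda>3$, choose $U>1$ and $L=1/U$ with $1+U+L=\lambda$. Assign $[L,U]$ to type I and $[L/(1+U),\,U/(1+L)]$ to type II. Since $(1+U)/(1+L)=U$,

$$\frac{\lambda}{(1+L)\big(1+\frac L{1+U}\big)}=U,$$

and the same identity holds with $U$ and $L$ exchanged. So the interval of type I is reproduced exactly. The additional child of type I then reproduces the interval of type II. The children of the root have these types, so the bounds stay apart at the root.

(ii) Take the chain of triangles $\{v_i,y_i,v_{i+1}\}$, $i\ge0$, rooted at $v_0$. Give each $v_i$ activity $21$ and each $y_i$ activity $3$.

Suppose $v_{i+1}$ precedes $y_i$ among the neighbors of $v_i$. Then the tree is a single ray with leaves attached. Once the leaves are evaluated, each step along the ray multiplies the logarithmic gap by at most $21/22$, so the bounds meet.

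Suppose instead that $y_i$ comes first. Then each $v$-node has one $y$-child and one $v$-child, and each $y$-node has one $v$-child. Assign $[2,9/2]$ to $v$-nodes and $[6/11,1]$ to $y$-nodes. One step produces $[21/11,77/17]\supset[2,9/2]$ and $[6/11,1]$, respectively. So the bounds stay apart. $\square$

## 7 Algorithmic implications

We now prove Corollary 2.5. List the vertices of $H\in\mathcal G$ as $v_1,\dots,v_n$, and let $H^{(i)}=H\setminus\{v_1,\dots,v_{i-1}\}$. Then

$$Z_H=\prod_{i=1}^n\big(1+R_{H^{(i)},v_i}\big).$$

Replacing each ratio by its bounds at depth $\ell$ gives two estimates that enclose $Z_H$ and whose quotient is at most $e^{nd_\ell}$. By Theorem 2.4, for $\epsilon\le1$ this is at most $1+\epsilon$ when $\ell=\chi\ln(n/\epsilon)+O(1)$. Each of the $n$ truncated trees has $O((\Delta-1)^\ell)$ nodes, which proves (i). As in [21], the value of $\chi$ need not be known, since one can increase $\ell$ until the estimates are close enough.

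For (ii), suppose that $G$ has exponential strong spatial mixing. Let $u,v\in H$ be at distance $k\ge2$ in $G$, and let $N[v]$ be the closed neighborhood of $v$. Then

$$\Psi_H(v,u)=p_{H\setminus N[v],u}-p_{H\setminus v,u}.$$

These two subgraphs coincide within distance $k-2$ of $u$, so $|\Psi_H(v,u)|\le Ce^{-\alpha(k-2)}$. Subexponential growth gives $\chi<\infty$.

Conversely, suppose $H$ and $H'$ coincide within distance $\ell$ of $v$. By (2), both ratios lie in $[R^-_\ell(H,v),R^+_\ell(H,v)]$. Hence $|p_{H,v}-p_{H',v}|\le d_\ell$, and (c) gives exponential strong spatial mixing. $\square$

**Remark:** The same reduction applies to the Ising model, because fixing a spin only changes the fields at its neighbors. By Theorem 2.8(ii) and [1], for every $\beta<\beta_c(\mathbb Z^d)$, Weitz's algorithm is an FPTAS on finite subgraphs of $\mathbb Z^d$ with fields of arbitrary signs.

## 8 Future Research

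Theorem 2.6 locates the first failure of uniqueness, but it applies only below $\lambda_c(b)/\rho$. Does coexistence hold at all activities above $(1+\epsilon)\lambda_c(b)$ once the girth is large in terms of $\epsilon$, $b$ and $\rho<1$? Our potential gives no information when $\rho=1$. For $\mathbb Z^2$, Theorem 2.2 shows that the tree contains the true critical activity, and it would be interesting to extract an upper bound from it.

For graphs with odd cycles we have no description of the two limits. Proposition 2.9 shows that they can depend on the ordering. A natural candidate for an ordering-independent comparison is the bipartite double cover. If the cover has bounded total influence at all activities up to $\lambda$, must the bounds on the original graph meet?
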